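# A short proof of the error bound for semi-supervised learning with summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm LESS of Qin and Guo learns a regression function from unlabeled data and finitely many summary statistics of a labeled sample. We give a short, self-contained proof of their main error bound, including its explicit constants. The proof rests on one elementary observation: the regularized empirical and population norms of a function differ by at most a controlled multiple of its kernel norm. This observation handles the sample error, the empirical eigenvalues and the truncation of features together. The Cordes inequality, the Hoffman–Wielandt inequality and the second order decomposition of inverse operators are not needed, and the one concentration inequality we use is proved in full. The resulting bound is smaller than the original one. It gives the minimax rate as soon as the unlabeled sample is as large as the labeled sample.

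**Keywords:** semi-supervised learning, summary statistics, empirical features, effective dimension

**Mathematics Subject Classification:** 68T05, 68Q32, 62G08

## 1 Introduction

A kernel estimator is usually stored as an expansion over its training inputs, so releasing the estimator discloses those inputs. Qin and Guo [15] proposed LESS (Learning with Empirical feature-based Summary statistics from Semi-supervised data) to avoid this. It builds features from an unlabeled sample, and sees the labeled sample only through one average for each feature. Their main result [15, Theorem 2.1] bounds the error with high confidence, for every regularization parameter and every number of features.

In this paper we prove that theorem by a more direct route, with the following benefits.

- All the operator perturbation theory is replaced by one comparison of two norms, which follows from factoring a difference of squares.
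- Only two random quantities have to be controlled, and the same lemma handles both. Nothing is imported beyond the spectral theorem, basic properties of reproducing kernels, and textbook inequalities such as those of Hölder and Jensen.
- Three terms of the original bound disappear, and the optimal rate is obtained with fewer unlabeled points.

We work in the setting of [15]. Let $X$ be a compact metric space, $Y\subset\mathbb R$, and $\rho$ a Borel probability measure on $X\times Y$ whose marginal $\rho_X$ has full support. The function to be learned is $f_\rho(x)=\int_Y y\,d\rho(y|x)$. The labeled sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ is i.i.d. from $\rho$, and the unlabeled sample $\mathbf u=\{u_j\}_{j=1}^n$ is i.i.d. from $\rho_X$. The two samples may depend on each other in any way.

Let $K\neq0$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle_K,\|\cdot\|_K)$. Put $K_x=K(x,\cdot)$ and $(f\otimes g)h=\langle g,h\rangle_K f$. The operator
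$$L_K^{\mathbf u}=\frac1n\sum_{j=1}^nK_{u_j}\otimes K_{u_j}$$
has eigenvalues $\lambda_1^{\mathbf u}\ge\lambda_2^{\mathbf u}\ge\dots\ge0$. Its eigenfunctions $\phi_i^{\mathbf u}$, the *empirical features*, are chosen to form an orthonormal basis of $\mathcal H_K$. If $\mathcal H_K$ is finite dimensional, all lists of eigenvalues and eigenfunctions are continued by zeros.

**Algorithm LESS.** Given $\lambda>0$ and $1\le N\le n$, the output is
$$f_\lambda^{\mathbf u,\mathbf z}=\sum_{i=1}^N\frac{\langle b,\phi_i^{\mathbf u}\rangle_K}{\lambda_i^{\mathbf u}+\lambda}\,\phi_i^{\mathbf u},\qquad\text{where}\quad b=\frac1m\sum_{j=1}^my_jK_{x_j}.\tag{1}$$
The $N$ numerators are the summary statistics. Being averages, they can be pooled exactly from several data holders, so our results also cover the distributed version of LESS.

Section 2 states the results. Section 3 compares the argument with earlier work and records the ideas it borrows. Section 4 contains the proofs.

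## 2 Main Results

Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, let $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$, and let $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$. On $\mathcal H_K$, the reproducing property gives
$$L_K=\mathbb E[K_x\otimes K_x],\qquad\langle h,L_Kh\rangle_K=\|h\|_\rho^2,\qquad\mathsf{Trace}(L_K)\le\kappa^2.$$
Let $\{\phi_i\}$ be an orthonormal basis of $\mathcal H_K$ with $L_K\phi_i=\lambda_i\phi_i$ and $\lambda_1\ge\lambda_2\ge\cdots$. The functions $\phi_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ form an orthonormal basis of $(\ker L_K)^\perp$ in $L^2_{\rho_X}$; see [4]. Define
$$\mathcal N(\lambda)=\mathsf{Trace}\big(L_K(L_K+\lambda I)^{-1}\big),\qquad\mathcal B_{k,\lambda}=\frac{2\kappa^2}{k\sqrt\lambda}+2\kappa\sqrt{\frac{\mathcal N(\lambda)}k}.$$

The assumptions, and their labels, are those of [15].

**(A1)** *For some $C_1>0$ and $0<s\le1$, we have $\mathcal N(\lambda)\le C_1\lambda^{-s}$ for all $\lambda>0$.*

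**(A2)** *$f_\rho=L_K^rg_\rho$, where $g_\rho\in L^2_{\rho_X}$ and $1/2\le r\le1$.*

**(A3)** *$\mathbb E[y^2]<\infty$, and for some $M,\sigma>0$, almost surely,*
$$\mathbb E\left[e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}M-1\,\middle|\,x\right]\le\frac{\sigma^2}{2M^2}.$$

**(A4)** *$\lambda_{N+1}\le\kappa^2\lambda$.*

Under (A2), $f_\rho$ belongs to $\mathcal H_K$. We abbreviate
$$C_\rho=\frac{M+\sigma}\kappa+\|f_\rho\|_K,\qquad\Theta=\frac{2\mathcal B_{n,\lambda}^2}\lambda+2.$$

**Theorem 2.1.** *Suppose that (A2) and (A3) hold and $n\ge m$. Let $\lambda>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $1\le N\le n$,*
$$\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho\le\Theta\,C_\rho\,\mathcal B_{m,\lambda}\log^3\frac{10}\delta+\Theta^r(\lambda+\lambda_{N+1})^r\|g_\rho\|_\rho\log^{3r}\frac{10}\delta.\tag{2}$$

In this notation, the bound of [15, Theorem 2.1], stated under the same hypotheses together with (A1), is
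$$\Theta\big(C_\rho+\|g_\rho\|_\rho\big)\mathcal B_{m,\lambda}\log^3\frac{10}\delta+\Theta^r\Big(\lambda+\frac{4\kappa^2}{\sqrt n}+\lambda_{N+1}\Big)^r\|g_\rho\|_\rho\log^{3r}\frac{10}\delta+\|g_\rho\|_\rho\lambda^r.\tag{3}$$
This is the right-hand side of (2) with three nonnegative terms inserted. Hence Theorem 2.1 contains the theorem of Qin and Guo at full strength.

**Corollary 2.2.** *Suppose that (A1)–(A4) hold, $n\ge m$, and $\lambda=m^{-\frac1{2r+s}}$. There is a constant $C_2$, not depending on $m,n,N$ or $\delta$, such that for $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho\le C_2m^{-\frac r{2r+s}}\log^3\frac{10}\delta.\tag{4}$$
*Also, for every $\mu>0$,*
$$\big(\mathbb E\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho^\mu\big)^{1/\mu}\le C_2[10\,\Gamma(3\mu+1)]^{1/\mu}m^{-\frac r{2r+s}}.\tag{5}$$

**Remark 2.3.** The rate in (4) is minimax optimal [3]. In [15, Corollary 2.3] it is obtained for $n\ge\max\{m,m^{2/(2r+s)}\}$, which is more restrictive when $2r+s<2$ and can be nearly quadratic in $m$. Assumption (A4) can still be met when only $n\ge m$, since $\lambda_{m+1}\le\kappa^2/m\le\kappa^2\lambda$.

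## 3 Discussions and Comparisons

### 3.1 Comparison with the original proof

The argument in [15] is the only earlier proof of (3) known to us. It splits the error into three parts, using $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$ and its projection onto the first $N$ features. The table lists the results it imports and what takes their place here.

| Ingredient of [15] | Replacement |
|---|---|
| Bound on $(L_K^{\mathbf u}+\lambda I)^{-1}(L_K+\lambda I)$ from the second order decomposition [8, 10] | One substitution in the norm comparison (6) |
| Hoffman–Wielandt inequality in infinite dimensions | (6) applied to one vector |
| Cordes inequality for fractional powers of operators | Hölder's inequality for sequences |
| Estimates for $f_\lambda$ from [16] | Not needed |
| Five events, from four quoted probability bounds | Two events, both from Lemma 4.3 |

The gain in sample size comes from the second row. In [15] the eigenvalues are compared through the unweighted difference $L_K^{\mathbf u}-L_K$, which produces the term $4\kappa^2/\sqrt n$ in (3). We compare their regularized square roots, using a weighted difference that has to be estimated in any case.

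Avoiding $f_\lambda$ also removes a small difficulty. The proof of [15, Lemma 4.2] uses $\|f_\lambda\|_K\le\|g_\rho\|_\rho$, which in general needs a factor $\kappa^{2r-1}$. For example, if $K\equiv4$, $r=1$ and $g_\rho\equiv1$, then $\|f_\lambda\|_K\to2$ as $\lambda\to0$. Theorem 2.1 shows that (3) is nevertheless correct as stated.

### 3.2 Related work and borrowed ideas

Weighting deviations by $(L_K+\lambda I)^{-1/2}$, and computing their moments through $\mathcal N(\lambda)$, follows Caponnetto and De Vito [3] and Lin, Guo and Zhou [10]. Our estimate (7) is a square-root counterpart of the product bound of Guo, Lin and Zhou [8, Proposition 1]. Splitting off the empirical residual, as in (11), is customary for spectral algorithms [2, 5, 8]. Inequality (10) is the interpolation inequality of regularization theory [6], in the variational form studied in [1].

The comparison (6) is an elementary relative of the perturbation bounds for operator square roots in [7, 11]. It is easier because it compares only the lengths of two vectors. The dimension count that leads to (8) is the usual Courant–Fischer argument. Lemma 4.3 is a version of the Bernstein inequality of Pinelis and Sakhanenko [14]. Its proof combines standard symmetrization with the hyperbolic cosine method of [13, 14], and is included for completeness. Our contribution is to show that (6) supplies all the perturbation theory that LESS requires.

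Mourtada and Rosasco [12] give a different elementary analysis, based on exchangeability. It treats ridge regression in expectation, with a single sample and no truncation, and does not give (3). Kim and Kim [9] study ridge regression on empirical features built from noisy covariates. Their estimator differs from (1), and their analysis needs an eigenvalue gap.

## 4 Proof of the Main Theorem

On $\mathcal H_K$, put $A=(L_K+\lambda I)^{1/2}$ and $A_{\mathbf u}=(L_K^{\mathbf u}+\lambda I)^{1/2}$. Both inverses have operator norm at most $\lambda^{-1/2}$, and $\|h\|_\rho\le\|Ah\|_K$ for all $h\in\mathcal H_K$. The samples enter the estimates only through
$$W=\|A^{-1}(L_K^{\mathbf u}-L_K)\|_{\mathsf{op}},\qquad V=\|A^{-1}(b-L_Kf_\rho)\|_K.$$
The first two lemmas are deterministic.

**Lemma 4.1.** *Every $h\in\mathcal H_K$ satisfies*
$$\big|\,\|Ah\|_K-\|A_{\mathbf u}h\|_K\big|\le W\|h\|_K.\tag{6}$$
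*Consequently,*
$$\|AA_{\mathbf u}^{-1}\|_{\mathsf{op}}\le1+W/\sqrt\lambda,\tag{7}$$
$$\sqrt{\lambda+\lambda_{N+1}^{\mathbf u}}\le\sqrt{\lambda+\lambda_{N+1}}+W.\tag{8}$$

*Proof.* For $h\ne0$,
$$\big|\,\|Ah\|_K^2-\|A_{\mathbf u}h\|_K^2\big|=\big|\langle Ah,A^{-1}(L_K-L_K^{\mathbf u})h\rangle_K\big|\le W\|Ah\|_K\|h\|_K.$$
Dividing by $\|Ah\|_K+\|A_{\mathbf u}h\|_K$ gives (6). Replacing $h$ by $A_{\mathbf u}^{-1}h$ in (6) gives (7).

Inequality (8) is trivial if $\dim\mathcal H_K\le N$. Otherwise, the span of $\phi_1^{\mathbf u},\dots,\phi_{N+1}^{\mathbf u}$ contains a unit vector $h$ orthogonal to $\phi_1,\dots,\phi_N$. It satisfies $\|A_{\mathbf u}h\|_K^2\ge\lambda+\lambda_{N+1}^{\mathbf u}$ and $\|Ah\|_K^2\le\lambda+\lambda_{N+1}$, so (6) gives (8). □

**Lemma 4.2.** *Assume (A2), and put $\tau=\sqrt{\lambda+\lambda_{N+1}}+2W$. Then*
$$\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho\le\Big(1+\frac W{\sqrt\lambda}\Big)^2\big(V+W\|f_\rho\|_K\big)+\tau^{2r}\|g_\rho\|_\rho.\tag{9}$$

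*Proof.* By (A2), $f_\rho=\sum_i\lambda_i^{r-1/2}g_i\phi_i$ with $\sum_ig_i^2\le\|g_\rho\|_\rho^2$. For $h=\sum_ih_i\phi_i\in\mathcal H_K$, the Cauchy–Schwarz and Hölder inequalities give
$$\langle f_\rho,h\rangle_K\le\|g_\rho\|_\rho\Big(\sum_i\lambda_i^{2r-1}h_i^2\Big)^{1/2}\le\|g_\rho\|_\rho\,\|h\|_\rho^{2r-1}\|h\|_K^{2-2r}.\tag{10}$$

Let $P_N$ be the orthogonal projection onto the span of $\phi_1^{\mathbf u},\dots,\phi_N^{\mathbf u}$, so that $f_\lambda^{\mathbf u,\mathbf z}=A_{\mathbf u}^{-1}P_NA_{\mathbf u}^{-1}b$. Expanding $f_\rho=\sum_ic_i\phi_i^{\mathbf u}$, we have
$$f_\lambda^{\mathbf u,\mathbf z}-f_\rho=A_{\mathbf u}^{-1}P_NA_{\mathbf u}^{-1}(b-L_K^{\mathbf u}f_\rho)-\eta,\qquad\eta=\sum_iq_ic_i\phi_i^{\mathbf u},\tag{11}$$
where $q_i=\lambda/(\lambda+\lambda_i^{\mathbf u})$ for $i\le N$, and $q_i=1$ for $i>N$.

By (7), the $\rho$-norm of the first term on the right of (11) is at most
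$$\big\|(AA_{\mathbf u}^{-1})P_N(AA_{\mathbf u}^{-1})^*A^{-1}(b-L_K^{\mathbf u}f_\rho)\big\|_K\le\Big(1+\frac W{\sqrt\lambda}\Big)^2\big(V+W\|f_\rho\|_K\big).$$

To estimate $\eta$, define $a\ge0$ by $a^2=\langle f_\rho,\eta\rangle_K=\sum_iq_ic_i^2$. For every $i$ we have $q_i\le1$ and $(\lambda+\lambda_i^{\mathbf u})q_i\le\lambda+\lambda_{N+1}^{\mathbf u}$. Therefore
$$\|\eta\|_K\le a,\qquad\|A_{\mathbf u}\eta\|_K\le a\sqrt{\lambda+\lambda_{N+1}^{\mathbf u}}.$$
By (6) and (8),
$$\|\eta\|_\rho\le\|A\eta\|_K\le\|A_{\mathbf u}\eta\|_K+W\|\eta\|_K\le\tau a.$$
Taking $h=\eta$ in (10) now gives $a^2\le\|g_\rho\|_\rho\tau^{2r-1}a$. Hence $\|\eta\|_\rho\le\tau a\le\tau^{2r}\|g_\rho\|_\rho$. □

It remains to bound $V$ and $W$, each of which measures the deviation of a sample mean.

**Lemma 4.3.** *Let $\xi,\xi_1,\dots,\xi_k$ be i.i.d. random vectors in a separable real Hilbert space. Suppose that, for some $c,v>0$, we have $\mathbb E\|\xi\|^p\le\frac{p!}2v^2c^{p-2}$ for all integers $p\ge2$. Then for $t>0$,*
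$$\mathbb P\left\{\Big\|\frac1k\sum_{j=1}^k\xi_j-\mathbb E\xi\Big\|>t\Big(\frac{2c}k+\frac{2v}{\sqrt k}\Big)\right\}\le4e^{-t}.$$

*Proof.* Put $\theta=1/(c+v\sqrt k)$ and $\Phi(f)=\cosh(\theta\|f\|)$, an even convex function. For any vectors $f,g$, the two numbers $\|f\pm g\|^2$ lie between the two numbers $(\|f\|\pm\|g\|)^2$, and the two pairs have the same sum. The function $\cosh(\theta\sqrt{\,\cdot\,})$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Thus
$$\frac{\Phi(f+g)+\Phi(f-g)}2\le\frac{\cosh(\theta\|f\|+\theta\|g\|)+\cosh(\theta\|f\|-\theta\|g\|)}2=\Phi(f)\Phi(g).\tag{12}$$

Take copies $\xi_j'$ of $\xi$ and uniform random signs $\varepsilon_j$, independent of each other and of the $\xi_j$. Let $S=\frac12\sum_j(\xi_j-\mathbb E\xi)$. Then
$$\mathbb E\Phi(S)\le\mathbb E\Phi\Big(\frac12\sum_j\varepsilon_j(\xi_j-\xi_j')\Big)\le\mathbb E\Phi\Big(\sum_j\varepsilon_j\xi_j\Big)\le\big(\mathbb E\Phi(\xi)\big)^k.$$
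The first step uses Jensen's inequality and the symmetry of $\xi_j-\xi_j'$. The second uses that $\Phi$ is even and convex. The third applies (12) to one sign at a time.

Since $1-\theta c=\theta v\sqrt k$, the moment assumption gives
$$\mathbb E\Phi(\xi)\le1+\frac12\sum_{p\ge2}\theta^pv^2c^{p-2}=1+\frac{\theta v}{2\sqrt k}\le1+\frac1{2k}.$$
So $\mathbb E\Phi(S)\le\sqrt e$. The event in the lemma is $\{\theta\|S\|>t\}$, and by Markov's inequality its probability is at most $\sqrt e/\cosh t\le4e^{-t}$. □

*Proof of Theorem 2.1.* The function $w(x)=\|A^{-1}K_x\|_K$ satisfies
$$w(x)\le\kappa/\sqrt\lambda,\qquad\mathbb E[w(x)^2]=\mathsf{Trace}(A^{-2}L_K)=\mathcal N(\lambda).$$
Suppose that a random vector $\xi$ satisfies, for some $D>0$,
$$\mathbb E\big[\|\xi\|^p\,\big|\,x\big]\le\frac{p!}2\big(D\kappa\,w(x)\big)^p,\qquad p=2,3,\dots\tag{13}$$
Then Lemma 4.3 applies with $c=D\kappa^2/\sqrt\lambda$ and $v=D\kappa\sqrt{\mathcal N(\lambda)}$, and its threshold equals $tD\mathcal B_{k,\lambda}$. We use this twice.

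- The operator $\xi=(A^{-1}K_x)\otimes K_x$ has mean $A^{-1}L_K$ and Hilbert–Schmidt norm at most $\kappa w(x)$. So (13) holds with $D=1$ in the Hilbert–Schmidt norm, which dominates the operator norm.
- The vector $\xi=yA^{-1}K_x$ has mean $A^{-1}L_Kf_\rho$. Expanding the exponential in (A3) gives
$$\mathbb E\big[|y-f_\rho(x)|^p\,\big|\,x\big]\le\tfrac{p!}2\sigma^2M^{p-2}\le\tfrac{p!}2(M+\sigma)^p.$$
Since $|f_\rho(x)|\le\kappa\|f_\rho\|_K$ and $p!/2\ge1$, Minkowski's inequality gives (13) with $D=C_\rho$.

Take $t=\log(8/\delta)$. A union bound, which needs no independence between the samples, shows that with probability at least $1-\delta$,
$$W\le t\,\mathcal B_{n,\lambda}\qquad\text{and}\qquad V\le t\,C_\rho\mathcal B_{m,\lambda}.\tag{14}$$
This event does not depend on $N$.

We now substitute (14) into (9). Write $\beta=\mathcal B_{n,\lambda}/\sqrt\lambda$, so that $\Theta=2(1+\beta^2)$, and write $\ell=\log(10/\delta)$. As $t>2$ and $\ell>t+\frac15$, we have
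$$t+t^3\le\tfrac35t^2+t^3\le\ell^3,\qquad1+4t^2\le2(t+t^3)\le2\ell^3.$$
Using $\mathcal B_{n,\lambda}\le\mathcal B_{m,\lambda}$, $\|f_\rho\|_K\le C_\rho$ and the Cauchy–Schwarz inequality, the first term of (9) is at most
$$(1+t\beta)^2\cdot2tC_\rho\mathcal B_{m,\lambda}\le2(1+\beta^2)(t+t^3)C_\rho\mathcal B_{m,\lambda}\le\Theta\,C_\rho\mathcal B_{m,\lambda}\,\ell^3.$$
For the second term,
$$\tau^2\le(\lambda+\lambda_{N+1})(1+2t\beta)^2\le(\lambda+\lambda_{N+1})(1+\beta^2)(1+4t^2)\le\Theta(\lambda+\lambda_{N+1})\,\ell^3.$$
These two estimates turn (9) into (2). □

*Proof of Corollary 2.2.* Put $C_0=2\kappa(\kappa+\sqrt{C_1})$. Since $1/m=\lambda^{2r+s}$, $\lambda\le1$ and $r\ge1/2$, (A1) gives
$$\mathcal B_{n,\lambda}\le\mathcal B_{m,\lambda}\le2\kappa^2\lambda^{2r+s-1/2}+2\kappa\sqrt{C_1}\,\lambda^r\le C_0\lambda^r.$$
In particular, $\Theta\le2C_0^2+2$. By (A4), $\lambda+\lambda_{N+1}\le(1+\kappa^2)\lambda$. Hence (2) implies (4) with
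$$C_2=(2C_0^2+2)\big(C_0C_\rho+(1+\kappa^2)\|g_\rho\|_\rho\big).$$
By (4), the variable $Z=\big(\|f_\lambda^{\mathbf u,\mathbf z}-f_\rho\|_\rho/(C_2\lambda^r)\big)^{1/3}$ satisfies $\mathbb P\{Z>t\}\le10e^{-t}$ for all $t>0$. Therefore
$$\mathbb E Z^{3\mu}\le10\int_0^\infty3\mu\,t^{3\mu-1}e^{-t}\,dt=10\,\Gamma(3\mu+1),$$
which is (5). □
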